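\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Critical spacings under arbitrary memory]{Critical spacings for multiple change point estimation with functional data of arbitrary memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when changes in the mean of a Hilbert space valued time series can be counted and located if nothing is assumed about the autocovariances of its stationary errors. Suppose that every linear statistic $Y$ of the errors satisfies $\|Y\|_p\le K\varphi(p)\|Y\|_2$, where $\varphi$ is a regular function growing at least like $\sqrt p$ and at most polynomially. Consider $n$ observations with error variance at most $\sigma^2$, jumps at least $\kappa$, and spacing at least $\delta\in[128,n/8]$. For any sufficiently large fixed $K$, we prove matching upper and lower bounds showing that the minimax signal-to-noise ratio is, up to constants,
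\[
\frac{\kappa^2}{\sigma^2}\int_0^{\log\delta}\frac{t\,dt}{\varphi(t+\log(n/\delta))^2}.
\]
Under an additional small-ball condition, an estimator depending only on $\varphi$ and $\delta$ can be consistent for all such errors and all jumps bounded away from zero if and only if the integral stays bounded away from zero. For errors that are polynomials of degree at most $q$ in Gaussian variables, and spacing of order $n^{1-\omega}$ with $0<\omega<1$, a universally consistent estimator exists if and only if $q\le2$. For linear processes with square summable operator norms and innovations with an exponential moment, one exists if and only if $\log\delta$ is at least of order $\sqrt{\log n}$.
\end{abstract}
\maketitle

\section{Introduction}

Curves recorded one after another, such as yearly temperature profiles or daily price paths, are commonly modelled as a time series in a Hilbert space. A first question about such a series is how often, and when, its mean has changed. Methods for a single change were developed in \cite{BGHK,ARS}, among others. Several changes are usually handled by binary segmentation \cite{Vo,Ve,Fr}. Rice and Zhang \cite{RZ} proved that its functional version is consistent when the changes are at least of order $n^{1-\omega}$ apart, $\omega<1/8$, and the errors form a linear process with exponential tails and geometrically decaying coefficients. Kutta, Dette and Wang \cite{KDW} have since reached polylogarithmic spacings with a multiscale method, assuming a H\"olderian invariance principle. See \cite{CK} for dependent scalar data.

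Results of this kind restrict the memory of the errors. That restriction is hard to check, because persistent errors and a shifting mean resemble each other \cite{DI,KH}. The test in \cite{BHKS} treats the two as competing explanations. Work that allows both at once assumes a polynomial rate of decay, and a single change \cite{HK,BWZ} or a bounded number of changes \cite{LM}. Under stationarity and ergodicity alone, a known number of changes with spacing proportional to $n$ can be located \cite{Ry}. This leaves the question of how many changes can be told apart from the errors when both their number and the memory are unknown.

We answer this question in terms of the tails of linear statistics of the errors. An explicit integral plays the role of the effective sample size, with matching upper and lower bounds. It shows that exponential tails are critical. With such tails, every polynomial spacing suffices and no subpolynomial spacing does. With stretched exponential tails, only a bounded number of changes can be guaranteed. The same transition separates quadratic from cubic functionals of Gaussian noise at polynomial spacings. For the linear processes of \cite{RZ}, geometric decay can be replaced by square summability, and the critical spacing is then $\exp(c\sqrt{\log n})$.

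The CUSUM statistic with a deterministic threshold cannot achieve this (Remark \ref{rem-cusum}). We replace it by a weighted square function of band-limited discrete Hilbert transforms. The fact that conjugate Fourier sums grow logarithmically at a jump is due to Luk\'acs \cite{Lu}, and underlies the edge detectors of Gelb and Tadmor \cite{GT}. Splitting into frequency bands is the classical idea of Littlewood and Paley. Our lower bounds construct errors that either imitate changes or conceal them.

Section \ref{sec-main} describes the model, the procedure and the results. Section \ref{sec-proofs} contains the proofs.

\section{Problem Statement and Main Results}\label{sec-main}

Let $\HH\neq\{0\}$ be a real separable Hilbert space, and write $\|Y\|_p=(\E\|Y\|^p)^{1/p}$ for a random element $Y$. We observe
\[
X_i=u_i+\eps_i,\qquad 1\le i\le n.
\]
Throughout, $(\eps_i)_{i\in\mathbb Z}$ is centered and strictly stationary, with $\|\eps_0\|_2<\infty$. The mean belongs to the set $\U_n(\delta,\kappa)$ of sequences for which there are $m\ge0$ and $0=v_0<v_1<\dots<v_{m+1}=n$ such that $u$ is constant on each $(v_j,v_{j+1}]$ and
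\[
v_{j+1}-v_j\ge\delta\quad(0\le j\le m),\qquad \|u_{v_j+1}-u_{v_j}\|\ge\kappa\quad(1\le j\le m).
\]
The means need not be bounded. In all results the spacing is an integer with $128\le\delta\le n/8$ (for large $n$, in asymptotic statements). We write $\ell=\log(n/\delta)$, so that $\ell>2$.

A \emph{linear statistic} is a finite sum $Y=\sum_i f_i\eps_i$ with real coefficients. A \emph{tail function} is a map $\varphi:[1,\infty)\to(0,\infty)$ such that $\varphi(p)/\sqrt p$ is nondecreasing and $\varphi(p)/p^a$ is nonincreasing for some $a\ge1/2$.

\begin{assumption}\label{a-tail}
There is a $K$ such that $\|Y\|_p\le K\varphi(p)\|Y\|_2$ for all $p\ge2$ and all linear statistics $Y$.
\end{assumption}

\begin{assumption}\label{a-ball}
There are $\gamma,K'>0$ such that $\E\|Y\|^{-\gamma}\le K'\|Y\|_2^{-\gamma}$ for all linear statistics with $\|Y\|_2>0$.
\end{assumption}

Let $\mathcal N(\varphi)$ be the class of errors satisfying both assumptions. They concern joint laws, but do not restrict the autocovariances: every centered stationary Gaussian sequence lies in $\mathcal N(\sqrt p)$, however slowly its correlations decay. The choice $\varphi(p)=p^{q/2}$ corresponds to tails $\exp(-x^{2/q})$. Assumption \ref{a-ball} is needed only to tune the procedure from the data. The central quantity is
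\begin{equation}\label{eq-I}
I_\varphi(n,\delta)=\int_0^{\log\delta}\frac{t\,dt}{\varphi(t+\log(n/\delta))^2}.
\end{equation}

We now define the procedure. For integers $1\le g<G$ let
\[
H_k^{g,G}x=\sum_{j=1}^Gc_j^{g,G}(x_{k+j}-x_{k+1-j}),\qquad
c_j^{g,G}=\frac1\pi\Bigl(\frac1{\max(j-1/2,\,g)}-\frac1G\Bigr).
\]
Given $\delta$, put $J=\lfloor\log_2\delta\rfloor-3$ and $G=2^J$. Let $B\ge1$ be the largest integer with $2^B\le J/2$, and let $g_b=2^{J+1-2^b}$ for $0\le b\le B$. Then $\delta/16<g_0=G\le\delta/8$ and $g_B\ge\sqrt\delta/2$. Write $[k]_g$ for the multiple of $g$ nearest to $k$, rounding ties down. For $2G\le k\le n-2G$ set
\begin{equation}\label{eq-T}
\T_k(x)=\Biggl(\sum_{b=1}^B\frac{\bigl\|H^{g_b,g_{b-1}}_{[k]_{g_b}}x\bigr\|^2}{\varphi(\log(n/g_b))^2}\Biggr)^{1/2},\qquad
W=\frac1{16\pi^2}\sum_{b=1}^B\frac{\log^2(g_{b-1}/g_b)}{\varphi(\log(n/g_b))^2}.
\end{equation}

\medskip
\noindent\textbf{Function} SEG$(k_1,k_2,\xi)$
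\begin{enumerate}
\item If no $k\in[k_1+4G,k_2-4G]$ has $\T_k(X)>\xi$, stop.
\item Otherwise record the smallest maximizer $k_0$ of $\T_k(X)$ over that range, and call SEG$(k_1,k_0,\xi)$ and SEG$(k_0,k_2,\xi)$.
\end{enumerate}
\medskip

The points recorded by SEG$(0,n,\xi)$ are denoted $\hat v_1<\dots<\hat v_{\hat m}$.

\begin{theorem}\label{t-minimax}
For each tail function $\varphi$ there are constants $C$ and $K_0$ such that the following holds for all $128\le\delta\le n/8$ and $\kappa,\sigma>0$, with $\mathrm{SNR}=\kappa^2I_\varphi(n,\delta)/\sigma^2$.
\begin{enumerate}
\item[(i)] Suppose that Assumption \ref{a-tail} holds and $\|\eps_0\|_2\le\sigma$. For every $u\in\U_n(\delta,\kappa)$, the output of $\mathrm{SEG}(0,n,\kappa\sqrt W/3)$ satisfies
\[
\Pr\bigl(\hat m=m,\ \max_j|\hat v_j-v_j|\le\delta/4\bigr)\ge1-CK^2/\mathrm{SNR}.
\]
\item[(ii)] There are ergodic errors in $\mathcal N(\varphi)$, with $K=K_0$ and $\|\eps_0\|_2\le\sigma$, for which every estimator satisfies
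\[
\sup_{u\in\U_n(\delta,\kappa)}\Pr(\hat m\ne m)\ge\tfrac12-C\sqrt{\mathrm{SNR}}.
\]
\end{enumerate}
\end{theorem}

For independent scalar Gaussian errors the role of $I_\varphi$ is played by $\delta/\log(n/\delta)$; see \cite{VFLR}. With arbitrary memory and $\varphi(p)=\sqrt p$ it is of order $\log^2\delta/\log n$. When $\delta$ is proportional to $n$, the smallest uniformly detectable jump is of order $\sigma/\sqrt{\log\log n}$ for $\varphi(p)=p$, and of order $\sigma$ for any higher power of $p$.

We turn to consistency for a fixed error law. Call a class of errors \emph{segmentable at spacing $(\delta_n)$} if there is one sequence of estimators such that, for every error law in the class and all $\kappa,\epsilon>0$,
\[
\inf_{u\in\U_n(\delta_n,\kappa)}\Pr\bigl(\hat m=m,\ \max_j|\hat v_j-v_j|\le\epsilon\delta_n\bigr)\longrightarrow1.
\]
The estimators may use the class and $(\delta_n)$, but not the error law, $\kappa$ or $\epsilon$.

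\begin{theorem}\label{t-test}
For every tail function $\var\varphi$, the class $\mathcal N(\varphi)$ is segmentable at spacing $(\delta_n)$ if and only if
\[
\liminf_{n\to\infty}I_\varphi(n,\delta_n)>0.
\]
\end{theorem}

Whenever we prove that a class is not segmentable, here or below, we prove more. There is a single real valued error law in the class, embedded in $\HH$ along a unit vector, for which every estimator, even one that knows this law, satisfies
\begin{equation}\label{eq-fail}
\limsup_{n\to\infty}\ \sup_{u\in\U_n(\delta_n,1)}\Pr(\hat m\neq m)\ge\tfrac12 .
\end{equation}

\begin{corollary}\label{c-power}
\leavevmode
\begin{enumerate}
\item[(i)] For $1\le q\le2$, $\mathcal N(p^{q/2})$ is segmentable if and only if $\liminf\log\delta_n/(\log n)^{q/2}>0$.
\item[(ii)] For $q>2$, $\mathcal N(p^{q/2})$ is segmentable if and only if $\liminf\delta_n/n>0$.
\item[(iii)] $\mathcal N(\varphi)$ is segmentable at some spacing $\delta_n=o(n)$ if and only if $\int_1^\infty t\varphi(t)^{-2}dt=\infty$.
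\end{enumerate}
\end{corollary}

The transition at $q=2$ also occurs in a standard nonlinear model. For an integer $q\ge1$, let $\mathcal V_q$ consist of the errors for which each $\eps_i$ is an $L^2$ limit of polynomials of degree at most $q$, with coefficients in $\HH$, in one countable family of independent standard normal variables. This class includes Volterra series of order $q$ with Gaussian innovations, and centered polynomials of degree $q$ in a stationary Gaussian process.

\begin{theorem}\label{t-volterra}
For $q=1,2$, the class $\mathcal V_q$ is segmentable if and only if
\[
\liminf\log\delta_n/(\log n)^{q/2}>0.
\]
For $q\ge3$ it is segmentable if $\liminf\delta_n/n>0$, and is not segmentable if
\[
\limsup\log(n/\delta_n)/(\log n)^{2/q}=\infty.
\]
In particular, if $\delta_n\asymp n^{1-\omega}$ with $0\le\omega<1$, then $\mathcal V_q$ is segmentable if and only if $q\le2$ or $\omega=0$.
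\end{theorem}

Finally, consider linear processes
\[
\eps_i=\sum_{j\ge0}h_j(w_{i-j}),\qquad\sum_{j\ge0}\|h_j\|_{\rm op}^2<\infty,
\]
where the $w_j$ are independent, identically distributed and centered in $\HH$. For nondegenerate scalar innovations of finite variance, square summability is exactly the condition for the series to converge. Let $\mathcal L_{\exp}$ be the class of such processes with $\E\exp(\iota\|w_0\|)<\infty$ for some $\iota>0$, and $\mathcal L_\alpha$ the class with $\E\|w_0\|^\alpha<\infty$.

\begin{theorem}\label{t-linear}
\leavevmode
\begin{enumerate}
\item[(i)] $\mathcal L_{\exp}$ is segmentable if and only if $\liminf\log\delta_n/\sqrt{\log n}>0$.
\item[(ii)] Let $\alpha>2$ and $\delta_n\asymp n^{1-\omega}$ with $0\le\omega<1$. Then $\mathcal L_\alpha$ is segmentable if $\omega<1-2/\alpha$, and is not segmentable if $\omega>1-2/\alpha$.
\end{enumerate}
\end{theorem}

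The errors of \cite{RZ} have $h_0$ equal to the identity and an exponential moment, so they belong to $\mathcal L_{\exp}$ by Jensen's inequality. Part (i) with $\delta_n=\lceil\exp\sqrt{\log n}\rceil$ therefore gives one estimator for their model that covers every $\omega<1$, without geometric decay, invertibility or bounded means. Its localization error is $o_P(\exp\sqrt{\log n})$, compared with $n^{5/8+\omega}\log n$ in \cite{RZ}.

\begin{remark}\label{rem-cusum}
No deterministic thresholds $\xi_n$ make CUSUM binary segmentation consistent for all Gaussian linear processes, even with at most one change. If $\limsup\xi_n/\sqrt n>0$, a small fixed jump in white noise is missed along a subsequence. Otherwise choose increasing $n_k$ with $\xi_{n_k}\le k^{-2}\sqrt{n_k}$. To Gaussian white noise add independent Gaussian moving averages, the $k$th having $n_k$ equal weights and variance $k^{-2}$. At sample size $n_k$ the CUSUM at the midpoint has standard deviation at least $c\sqrt{n_k}/k$, so a false change is declared with probability tending to one.
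\end{remark}

\begin{remark}
Two cases are not settled here: spacings between the two conditions of Theorem \ref{t-volterra} for $q\ge3$, and the endpoint $\omega=1-2/\alpha$ of Theorem \ref{t-linear}. The data-driven tuning used for Theorem \ref{t-test} is an asymptotic device, and we make no claim about its performance in small samples.
\end{remark}

\section{Proofs of Theorems \ref{t-minimax}--\ref{t-linear}}\label{sec-proofs}

The positive constants $c,C$ may change from line to line. In the lemmas and in Theorem \ref{t-minimax} they depend only on $\varphi$ or $q$. In the sufficiency proofs they may also depend on the error law and on the sequence $(\delta_n)$. We write $|f|_p$ for the $\ell^p$ norm of a real sequence, and repeatedly use $\varphi(xp)\le x^a\varphi(p)$ for $x\ge1$. Estimators may be randomized, so a lower bound remains valid when independent noise is added to the errors.

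\begin{lemma}\label{l-filter}
Let $G=g_0>g_1>\dots>g_B\ge1$ be integers. Put $s_b=\|H_k^{g_b,g_{b-1}}\eps\|_2$ and $s^2=\sum_bs_b^2$.
\begin{enumerate}
\item[(i)] We have $s\le\|\eps_0\|_2$. For a fixed error law, $s\to0$ as $g_B\to\infty$, uniformly in the other parameters.
\item[(ii)] If $x_i=\mu+\Delta\mathbf 1\{i>v\}$ and $|k-v|\le g/2$, then $\|H_k^{g,G}x\|\ge\|\Delta\|\log(G/g)/(4\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Allow $g=0$ in the definition of $c_j=c_j^{g,G}$, and put $c_j=0$ for $j>G$. Up to a factor of modulus one, the transfer function of $H^{g,G}$ is
\[
M^{g,G}(\theta)=2\sum_{j=1}^Gc_j\sin\bigl((j-\tfrac12)\theta\bigr)
=2\sum_{j=1}^G(c_j-c_{j+1})\frac{\sin^2(j\theta/2)}{\sin(\theta/2)},\qquad0<\theta<2\pi,
\]
with $M^{g,G}(0)=0$. The $c_j$ are nonincreasing, so $M^{g,G}\ge0$. For $g\ge1$ the same formula gives $M^{g,G}(\theta)\le1/(g\sin(\theta/2))$. Moreover,
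\[
M^{0,G}(\theta)=\frac4\pi\sum_{j=1}^G\Bigl(1-\frac{2j-1}{2G}\Bigr)\frac{\sin((2j-1)\theta/2)}{2j-1}
\]
is a Fej\'er mean of $\operatorname{sign}(\sin x)$ evaluated at $x=\theta/2$, and so is at most one. Hence $M^{g,G}=M^{0,G}-M^{0,g}\le1$.

Let $F$ be the spectral measure on $[0,2\pi)$ of the positive definite sequence $\E\langle\eps_i,\eps_0\rangle$. Its mass is $\|\eps_0\|_2^2$. The functions $M^{g_b,g_{b-1}}$ are nonnegative and sum to $M^{g_B,G}$, so
\[
s^2=\int\sum_b(M^{g_b,g_{b-1}})^2\,dF\le\int(M^{g_B,G})^2\,dF.
\]
Both claims follow, the second by dominated convergence.

(ii) We have $H_k^{g,G}x=\Delta\sum_{j>|k-v|}c_j$. Since $c_j$ is constant for $j\le g$, the sum is at least
\[
\frac12\sum_{j=1}^Gc_j=\frac1{2\pi}\sum_{j=g+1}^G\frac1{j-1/2}\ge\frac{\log(G/g)}{4\pi}.\qedhere
\]
\end{proof}

The next two lemmas, like the definition \eqref{eq-T}, do not need $\delta$ to be an integer.

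\begin{lemma}\label{l-snr}
For $u\in\U_n(\delta,\kappa)$ and $1\le j\le m$,
\begin{equation}\label{eq-signal}
\T_{v_j}(u)^2\ge\kappa^2W\ge c\kappa^2I_\varphi(n,\delta).
\end{equation}
Under Assumption \ref{a-tail},
\begin{equation}\label{eq-noise}
\E\max_k\T_k(\eps)^2\le e^2K^2s^2.
\end{equation}
\end{lemma}

\begin{proof}
The statistic $\T_k$ uses only indices in $(k-2G,k+2G]$. The first inequality in \eqref{eq-signal} thus follows from Lemma \ref{l-filter}(ii). For the second, note that
\[
\log(g_{b-1}/g_b)=2^{b-1}\log2,\qquad\log(n/g_b)\le\ell+3+2^b,\qquad\log\delta\le2J\le2^{B+3}.
\]
For $2\le b\le B$, the part of \eqref{eq-I} over $[2^{b+2},2^{b+3}]$ is at most $4^{b+3}/\varphi(\log(n/g_b))^2$. The part over $[0,16]$ is at most $128/\varphi(\ell)^2\le C/\varphi(\log(n/g_1))^2$. Summing gives $I_\varphi\le CW$.

In band $b$ there are at most $n/g_b=e^p$ grid points, where $p=\log(n/g_b)\ge2$. Bounding the maximum by the sum of $p$th powers,
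\[
\E\max_k\bigl\|H^{g_b,g_{b-1}}_{[k]_{g_b}}\eps\bigr\|^2\le\bigl(e^p(K\varphi(p)s_b)^p\bigr)^{2/p}=e^2K^2\varphi(p)^2s_b^2.
\]
Divide by $\varphi(p)^2$ and sum over $b$ to obtain \eqref{eq-noise}.
\end{proof}

\begin{lemma}\label{l-seg}
Let $\T_k$ be any seminorms that vanish on sequences constant on $(k-2G,k+2G]$, and let $u\in\U_n(\delta,\kappa)$ with $\delta\ge8G$. If $\max_k\T_k(\eps)\le\xi$ and $\T_{v_j}(u)>2\xi$ for $1\le j\le m$, then $\mathrm{SEG}(0,n,\xi)$ gives $\hat m=m$ and $|\hat v_j-v_j|<2G$ for all $j$.
\end{lemma}

\begin{proof}
If $k$ is at distance at least $2G$ from all changes, then $\T_k(X)\le\xi$. So every recorded point is at distance less than $2G$ from a change. Recorded points are at least $4G$ apart, so distinct ones belong to distinct changes. Suppose that no recorded point belongs to $v_j$. Then $v_j$ is at distance at least $\delta-2G\ge4G$ from $0$, $n$ and all recorded points. It therefore lies in the search range of a call that stops. This contradicts $\T_{v_j}(X)\ge\T_{v_j}(u)-\T_{v_j}(\eps)>\xi$.
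\end{proof}

The remaining lemmas serve the lower bounds.

\begin{lemma}\label{l-sum}
Let $Y_1,Y_2,\dots$ be independent symmetric real variables with $\|Y_k\|_p\le\varphi(p)S_k$ for all $p\ge2$, where $S^2=\sum S_k^2<\infty$. Then $\|\sum Y_k\|_p\le C\varphi(p)S$ for all $p\ge2$.
\end{lemma}

\begin{proof}
It suffices to treat finite sums and even $p$. Let the $Z_k$ be independent standard normal variables. For even $j$ with $2\le j\le p$ we have $\|Z_k\|_j\ge\sqrt j/3$, and hence
\[
\|Y_k\|_j\le\sqrt j\,\frac{\varphi(p)}{\sqrt p}S_k\le\frac{3\varphi(p)}{\sqrt p}\|S_kZ_k\|_j.
\]
Odd moments vanish. Comparing multinomial expansions term by term gives
\[
\Bigl\|\sum Y_k\Bigr\|_p\le\frac{3\varphi(p)}{\sqrt p}\Bigl\|\sum S_kZ_k\Bigr\|_p\le3\varphi(p)S.\qedhere
\]
\end{proof}

Put $R=\lfloor\log_2\delta\rfloor$ and $D=2^R$, and define the \emph{box} $\beta(i)=\mathbf 1\{1\le i\le2D-1\}$. Its length lies in $[\delta,2\delta)$. Let $\chi_r=2^{-r/2}\mathbf 1_{\{0,\dots,2^r-1\}}$, so that $|\chi_r|_2=1$.

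\begin{lemma}\label{l-box}
We have $\beta=\sum_{r=0}^R\chi_r*\eta_r$, where $\eta_r$ is supported in $[1,2D]$, $|\eta_r|_2\le1$ and $|\eta_r|_1=2^{r/2}$.
\end{lemma}

\begin{proof}
Let $\Lambda_r(i)=(1-|i-2^r|/2^r)_+=(\chi_r*\chi_r)(i-1)$. For $i\ge0$,
\[
\tfrac12\Lambda_r(i)=\min(1,i/2^r)-\min(1,i/2^{r+1}).
\]
Telescoping for $0\le i\le D$, and using symmetry about $D$, we get
\[
\beta(i)=\tfrac12\sum_{r=0}^R\bigl(\Lambda_r(i)+\Lambda_r(2D-i)\bigr).
\]
Since $\Lambda_r(2D-i)=\Lambda_r(i-2D+2^{r+1})$, we may take
\[
\eta_r(j)=\tfrac12\chi_r(j-1)+\tfrac12\chi_r(j-1-2D+2^{r+1}).\qedhere
\]
\end{proof}

Let $\Pi$ be the law of $(\beta(i-x))_{1\le i\le n}$ when $x$ is uniform on the integers of $[\delta,n-3\delta]$. There are at least $n/2$ such integers, and each gives a member of $\U_n(\delta,1)$ with $m=2$. The next lemma builds errors that contain genuine boxes. A Gaussian component of small variance dominates the boxes in every linear statistic.

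\begin{lemma}\label{l-decoy}
There is a real stationary sequence $\zeta=\Xi+\Gamma$, mixing in the sense of ergodic theory, with $\Xi$ symmetric and $\Gamma$ an independent centered Gaussian sequence, such that:
\begin{enumerate}
\item[(i)] $\|\sum f_i\zeta_i\|_p\le C\varphi(p)\|\sum f_i\Gamma_i\|_2$ for all finitely supported $f$ and $p\ge2$;
\item[(ii)] $\E\zeta_0^2\le CI_\varphi(n,\delta)$;
\item[(iii)] if $\eps$ is the sum of $N\ge0$ independent copies of $\zeta$, and $u\sim\Pi$ is independent of $\eps$, then the laws of $(\eps_i)_{i=1}^n$ and $(u_i+\eps_i)_{i=1}^n$ are within total variation distance $6/\sqrt{N+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Partition $\mathbb Z$ into intervals $Q$ by a stationary renewal process whose gaps are $n$ or $n+1$ with equal probability. Given the partition, choose $U_Q$ uniformly in $Q$ and $\theta_Q$ uniformly in $\{-1,0,1\}$, all independently. Let $Z^{(0)},\dots,Z^{(R)}$ be further independent standard Gaussian white noises, and set
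\[
\Xi_i=\sum_Q\theta_Q\beta(i-U_Q),\qquad\Gamma=\sum_{r=0}^R\lambda_r\,\chi_r*Z^{(r)},
\]
where
\[
t_r=\log(n/2^r),\qquad\lambda_r^2=\frac{\min(t_r,R)}{\varphi(t_r)^2}.
\]
The sequence $\zeta$ is a shift-equivariant function of an irreducible aperiodic finite Markov chain and an independent i.i.d.\ sequence. It is therefore stationary and mixing.

(i) Put $y_r(j)=\sum_if_i\chi_r(i-j)$. The variance of $\sum f_i\Gamma_i$ is $S^2=\sum_r\lambda_r^2|y_r|_2^2$. By Lemma \ref{l-box},
\[
\sum_if_i\Xi_i=\sum_Q\theta_Q\sum_r\psi_r(U_Q),\qquad\psi_r(x)=\sum_j\eta_r(j)y_r(x+j).
\]
Condition on the partition. Let $y_{r,Q}$ be the $\ell^2$ norm of $y_r$ on $Q+[1,2D]$, and let $S_Q^2=\sum_r\lambda_r^2y_{r,Q}^2$. Each integer lies in at most two of the sets $Q+[1,2D]$, so $\sum_QS_Q^2\le2S^2$. The Cauchy--Schwarz and Young inequalities give
\[
\max_{x\in Q}|\psi_r(x)|\le y_{r,Q},\qquad\sum_{x\in Q}\psi_r(x)^2\le2^ry_{r,Q}^2.
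\]
Thus $\|\psi_r(U_Q)\|_p\le y_{r,Q}(2^r/n)^{1/p}$, and
\[
\Bigl\|\sum_r\psi_r(U_Q)\Bigr\|_p^2\le S_Q^2\sum_r\lambda_r^{-2}e^{-2t_r/p}
\le S_Q^2\sum_r\varphi(t_r)^2e^{-2t_r/p}\Bigl(\frac1{t_r}+\frac1R\Bigr).
\]
With $x=t_r/p$, the two monotonicity properties of $\varphi$ imply
\[
\varphi(t_r)^2e^{-2x}\le\varphi(p)^2\max(x,x^{2a})e^{-2x}\le C\varphi(p)^2xe^{-x}.
\]
The last sum over $r$ is therefore at most $C\varphi(p)^2\sum_r(p^{-1}e^{-t_r/p}+R^{-1})$. This is at most $C\varphi(p)^2$, because the $t_r$ are positive and spaced by $\log2$. Lemma \ref{l-sum} now gives $\|\sum f_i\Xi_i\|_p\le C\varphi(p)S$, conditionally and hence unconditionally. Also $\|\sum f_i\Gamma_i\|_p\le\sqrt p\,S\le C\varphi(p)S$.

(ii) By (i) with $p=2$, it suffices to bound $\E\Gamma_0^2=\sum\lambda_r^2$. With $j=R-r$ we have $t_r\asymp\ell+j$, so
\[
\sum_r\lambda_r^2\le C\sum_{j=0}^R\frac{\min(\ell+j,R)}{\varphi(\ell+j)^2}.
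\]
Let $j_0=\min(\ell,R)$. The terms with $j\le j_0$ sum to at most $Cj_0^2/\varphi(\ell)^2$, which is at most $C$ times the part of \eqref{eq-I} over $[0,j_0\log2]$. A term with $j>j_0$ has $j>\ell$. It is at most $2j/\varphi(\ell+j)^2$, and so at most $C$ times the part over $[(j-1)\log2,j\log2]$. Since $R\log2\le\log\delta$, this proves (ii).

(iii) At most three intervals $Q$ can contribute to $(\Xi_1,\dots,\Xi_n)$. This vector is therefore zero with probability at least $1/27$. It equals any given sequence in the support of $\Pi$ with probability at least $1/(27(n+1))$. Its law is thus a mixture giving weight $1/60$ to zero, weight $1/60$ to $\Pi$, and the remaining weight to some other law.

Among the $N$ copies, let $N'\sim\mathrm{Bin}(N,1/30)$ be the number that use one of the first two components. Given $N'$, their sum is a sum of $\mathrm{Bin}(N',1/2)$ independent draws from $\Pi$, and is independent of the rest of the noise. Adding $u$ increases the number of draws by one. The total variation distance between $\mathrm{Bin}(N',1/2)$ and its unit shift equals its largest atom, which is at most $(N'+1)^{-1/2}$. Finally, for $N'\sim\mathrm{Bin}(N,\rho)$,
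\begin{equation}\label{eq-bin}
\E(N'+1)^{-1/2}\le\bigl(\E(N'+1)^{-1}\bigr)^{1/2}\le((N+1)\rho)^{-1/2}.
\end{equation}
Taking $\rho=1/30$ proves (iii).
\end{proof}

For polynomial errors we use another mechanism: occasional periods of high volatility conceal true changes.

\begin{lemma}\label{l-mask}
For each integer $q\ge1$ there is a real $\zeta\in\mathcal V_q$ with $\E\zeta_0^2\le C\log^2\delta/\ell^q$ such that, with errors $\zeta$, every estimator satisfies
\[
\inf_{u\in\U_n(\delta,1)}\Pr(\hat m=m)\le Ce^{-\ell/4}.
\]
For $q=1$, $\zeta$ is Gaussian and has a spectral density.
\end{lemma}

\begin{proof}
Let $Z',Z^{(0)},\dots,Z^{(R)}$ be independent standard Gaussian white noises, and let $A=\chi_R*Z'$. With products taken coordinatewise, put
\[
\zeta=\tau\sum_{r=0}^R\chi_r*(A^{q-1}Z^{(r)}),\qquad x=\frac{\sqrt\ell}4,\qquad\tau^2=\frac{R+1}{\ell\,x^{2q-2}}.
\]
Then $\E\zeta_0^2=\tau^2(R+1)\E A_0^{2q-2}\le C\log^2\delta/\ell^q$. For the probability bound we may assume that $\ell$ is large.

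Let $N=\lfloor n/(4\delta)\rfloor-1$ and $z_\nu=4\nu\delta$. Draw $u=\sum_{\nu=1}^N\theta_\nu\beta(\cdot-z_\nu)$ with independent fair bits $\theta_\nu$. Then $u\in\U_n(\delta,1)$ and $m=2\sum\theta_\nu$. By Lemma \ref{l-box},
\[
u+\zeta=\tau\sum_r\chi_r*(A^{q-1}\widetilde Z^{(r)}),\qquad
\widetilde Z^{(r)}_j=Z_j^{(r)}+\sum_\nu\theta_\nu\frac{\eta_r(j-z_\nu)}{\tau A_j^{q-1}}.
\]
Reveal $A$ and all the $\widetilde Z^{(r)}$ to the estimator. Given $A$, the bits $\theta_\nu$ are then observed through independent Gaussian shift experiments.

Call $\nu$ \emph{loud} if $A_j\ge x$ for all $j\in z_\nu+[1,2D]$. These $A_j$ depend on fewer than $3D$ coordinates of $Z'$, and different $\nu$ use disjoint coordinates. By Kolmogorov's inequality, all partial sums of these coordinates are at most $\sqrt{6D}$ in absolute value with probability at least $1/2$. On this symmetric event $|A_j|\le5$ throughout the block. Adding $(x+5)/\sqrt D$ to each coordinate raises every such $A_j$ by $x+5$. Translating a symmetric set by a vector $h$ multiplies its standard Gaussian measure by at least $\exp(-|h|_2^2/2)$. Hence
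\[
\Pr(\nu\text{ is loud})\ge\tfrac12\exp\bigl(-\tfrac32(x+5)^2\bigr)\ge e^{-\ell/4}.
\]

For a loud $\nu$, the squared length of the shift is at most $(R+1)/(\tau^2x^{2q-2})=\ell$. The laws for $\theta_\nu=0$ and $\theta_\nu=1$ then have a common part of mass at least $2\Phi(-\sqrt\ell/2)\ge e^{-\ell/4}$, where $\Phi$ is the standard normal distribution function.

In each experiment, write both laws as mixtures containing their common part, and call $\nu$ \emph{erased} if that part is used. Erasures are independent of the bits, and their number is $N'\sim\mathrm{Bin}(N,\rho)$ with $\rho\ge e^{-\ell/2}$. Given the revealed data, the erased set and all other bits, the erased bits remain independent and fair. By \eqref{eq-bin} and $N+1\ge e^\ell/8$,
\[
\Pr(\hat m=m)\le\E(N'+1)^{-1/2}\le Ce^{-\ell/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-minimax}]
For (i), take $\xi=\kappa\sqrt W/3$. By Lemmas \ref{l-filter} and \ref{l-snr}, we have $\T_{v_j}(u)>2\xi$ and
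\[
\Pr\bigl(\max_k\T_k(\eps)>\xi\bigr)\le\frac{9e^2K^2\sigma^2}{\kappa^2W}\le\frac{CK^2}{\mathrm{SNR}}.
\]
Lemma \ref{l-seg} applies, and $2G\le\delta/4$.

For (ii), first consider any $L^2$ convergent sum of multiples of independent sequences from Lemma \ref{l-decoy}, possibly built from different pairs $(n,\delta)$. It is ergodic, being a factor of a countable product of mixing systems. Let $Y$ be a linear statistic of the sum, and let $S^2\le\|Y\|_2^2$ be the variance of its Gaussian part. Lemmas \ref{l-decoy}(i) and \ref{l-sum} give $\|Y\|_p\le K_0\varphi(p)S$, where $K_0$ depends only on $\varphi$. So Assumption \ref{a-tail} holds and $\|Y\|_2\le CS$. If $S>0$, then $Y$ has a density bounded by $1/S$, which gives Assumption \ref{a-ball} with $\gamma=1/2$. Every such sum therefore lies in $\mathcal N(\varphi)$.

Now let $\eps$ be $\kappa$ times the sum of $N=\lfloor1/(C_1\mathrm{SNR})\rfloor$ independent copies of $\zeta$, where $C_1$ is the constant of Lemma \ref{l-decoy}(ii). Then $\|\eps_0\|_2\le\sigma$. Compare the zero mean, which has $m=0$, with $\kappa$ times a draw from $\Pi$, which has $m=2$. By Lemma \ref{l-decoy}(iii), the two error probabilities of any estimator sum to at least $1-6\sqrt{C_1\mathrm{SNR}}$.
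\end{proof}

\begin{proof}[Proof of Theorem \ref{t-test}]
Write $I_n=I_\varphi(n,\delta_n)$. If $\liminf I_n=0$, choose increasing $n_k$ with $I_{n_k}\le k^{-3}$. For each $k$ take $k$ copies of the sequence of Lemma \ref{l-decoy} built from $(n_k,\delta_{n_k})$, all independent, and let $\eps$ be the sum of all these sequences. Its variance is at most $C\sum k^{-2}$, and it lies in $\mathcal N(\varphi)$ by the preceding proof. At sample size $n_k$, Lemma \ref{l-decoy}(iii) bounds the maximal error probability from below by $1/2-3/\sqrt k$. This proves \eqref{eq-fail}.

Suppose now that $\liminf I_n>0$. Since $I_n\le\log^2\delta_n/\varphi(\ell)^2$, we have $\delta_n\to\infty$. For integers $1\le d\le\log\log\delta_n$, let $\T^{(d)}$ be the statistic \eqref{eq-T} built from $\delta_n/d$. For large $n$ we have $\delta_n/d\ge\max(128,\sqrt{\delta_n})$, and therefore
\[
I_\varphi(n,\delta_n/d)\ge(1+\log d)^{-2a}\int_0^{(\log\delta_n)/2}\frac{t\,dt}{\varphi(t+\ell)^2}\ge\frac{I_n}{4(1+\log d)^{2a}}.
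\]
By \eqref{eq-signal}, for every $\kappa>0$ there is a $d_0\ge2$ such that, for large $n$ and all $u\in\U_n(\delta_n,\kappa)$,
\begin{equation}\label{eq-sigd}
\T^{(d)}_{v_j}(u)\ge c\kappa(1+\log d)^{-a}>2/d\qquad(d\ge d_0,\ 1\le j\le m).
\end{equation}

With $G$, $B$ and $g_b$ those of $\T^{(d)}$, define the pilot statistic
\[
V_d=\Bigl(\sum_{b=1}^B\|H_G^{g_b,g_{b-1}}X\|^2\Bigr)^{1/2}.
\]
It uses only $X_1,\dots,X_{2G}$, which have a common mean. So it depends only on the errors, and $\E V_d^2$ is the quantity $s^2$ of Lemma \ref{l-filter} at level $d$. If $s>0$, Jensen's inequality with weights $s_b^2/s^2$ and Assumption \ref{a-ball} give
\[
\E(V_d/s)^{-\gamma}\le\sum_{b:\,s_b>0}\frac{s_b^2}{s^2}\,\E\bigl(\|H_G^{g_b,g_{b-1}}\eps\|/s_b\bigr)^{-\gamma}\le K'.
\]
Consequently
\begin{equation}\label{eq-pilot}
\Pr(V_d\le t)\le K'(t/s)^\gamma.
\end{equation}

Let $\hat d$ be the largest $d\le\log\log\delta_n$ with $V_d\le e^{-d}$, or $1$ if there is none. Run SEG with the statistic $\T^{(\hat d)}$ and threshold $1/\hat d$. For each fixed $d$, Lemma \ref{l-filter}(i) shows that $V_d\to0$ in probability. Hence $\hat d\to\infty$ in probability. Consider the events
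\[
\mathcal E_d=\Bigl\{V_d\le e^{-d},\ \max_k\T_k^{(d)}(\eps)>1/d\Bigr\}.
\]
Use \eqref{eq-noise} if $s\le d^{-2}$, and \eqref{eq-pilot} otherwise. In both cases
\begin{equation}\label{eq-bad}
\Pr(\mathcal E_d)\le Cd^{-2}+C(d^2e^{-d})^\gamma,
\end{equation}
which is summable in $d$ and does not depend on $n$.

Fix $d_1\ge d_0$. If $\hat d\ge d_1$ and no $\mathcal E_d$ with $d\ge d_1$ occurs, then \eqref{eq-sigd} and Lemma \ref{l-seg} give $\hat m=m$ and $\max_j|\hat v_j-v_j|\le\delta_n/(4d_1)$. These conditions do not involve $u$. Let $n\to\infty$ and then $d_1\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c-power}]
For $\varphi(p)=p^{q/2}$,
\[
\frac{\log^2\delta}{2(\log n)^q}\le I_\varphi(n,\delta)\le\frac{\log^2\delta}{2\ell^q}.
\]
If $q\le2$ and $\log\delta_n=o((\log n)^{q/2})$ along a subsequence, then $\ell\sim\log n$ along it. This proves (i). For $q>2$ we have $\frac12(1+\ell)^{-q}\le I_\varphi\le C\ell^{2-q}$, which proves (ii). For general $\varphi$,
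\[
I_\varphi(n,\delta)=\int_\ell^{\log n}\frac{(t-\ell)\,dt}{\varphi(t)^2}.
\]
If the integral in (iii) converges, this tends to zero whenever $\ell\to\infty$. If it diverges and $\ell\to\infty$ slowly enough, then $I_\varphi\ge\frac12\int_{2\ell}^{\log n}t\varphi(t)^{-2}dt\ge1$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-volterra}]
We use two facts about a nonzero real polynomial $P$ of degree at most $q$ in Gaussian variables. Hypercontractivity \cite[Chapter 5]{Ja} gives $\|P\|_p\le(p-1)^{q/2}\|P\|_2$ for $p\ge2$. The Carbery--Wright inequality \cite[Theorem 8]{CW} gives $\Pr(|P|\le t\,\E|P|)\le Cqt^{1/q}$.

Let $Y$ be an $\HH$ valued polynomial of degree at most $q$, with coordinates $Y_k$ in an orthonormal basis. Then $\|Y\|_p^2\le\sum_k\|Y_k\|_p^2\le p^q\|Y\|_2^2$. The second fact, applied to $\|Y\|^2$, gives the bound of Assumption \ref{a-ball} with $\gamma=1/(2q)$. Both bounds pass to $L^2$ limits by Fatou's lemma. Thus $\mathcal V_q\subset\mathcal N(p^{q/2})$, and the positive statements follow from Corollary \ref{c-power}.

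In each negative case, $\log^2\delta_n/\ell^q\to0$ along a subsequence, and so $\ell\to\infty$ along it. Pass to a further subsequence along which these ratios are summable. Let $\eps$ be Gaussian white noise plus the sum of the corresponding sequences from Lemma \ref{l-mask}, all independent. Then $\eps\in\mathcal V_q$, and Lemma \ref{l-mask} gives \eqref{eq-fail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-linear}]
\emph{A maximal inequality.} The coefficient sequence $f$ of $H^{g,G}$, $G\le n$, satisfies $|f|_2\le Cg^{-1/2}$ and $|f|_1\le C\log n$. Write $H_k^{g,G}\eps=\sum_j\Psi_j(w_{k-j})$. The Cauchy--Schwarz and Young inequalities give $\sup_j\|\Psi_j\|_{\rm op}\le Cg^{-1/2}$ and $\sum_j\|\Psi_j\|_{\rm op}^2\le C\log^2n$. For any $\alpha\ge2$ with $\|w_0\|_\alpha<\infty$, and with $C$ independent of $\alpha$,
\begin{equation}\label{eq-mom}
\sum_j\E\|\Psi_j(w_0)\|^\alpha\le C^\alpha\|w_0\|_\alpha^\alpha\,g^{1-\alpha/2}\log^2n.
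\end{equation}
Let $\tau^\alpha$ be $n/g$ times the right side. Then $\tau\le C\|w_0\|_\alpha n^{1/\alpha}g^{-1/2}\log n$.

Split each summand according to whether its norm exceeds $\tau$, and center both parts. Let $Y_k'$ be the sum of the large parts. Summing over the at most $n/g$ grid points,
\[
\E\max_k\|Y_k'\|^2\le\frac ng\,\tau^{2-\alpha}\sum_j\E\|\Psi_j(w_0)\|^\alpha\le\tau^2.
\]
For the small parts we use Bernstein's inequality in Hilbert space, a consequence of \cite[Theorem 3.4]{Pi}. It states that a sum $Y$ of independent centered vectors of norm at most $L$, with $\E\|Y\|^2\le S^2$, satisfies
\[
\Pr(\|Y\|\ge x)\le2\exp\bigl(-x^2/(2S^2+2Lx/3)\bigr).
\]
Take $L=2\tau$, apply a union bound over the grid, and integrate. For $n/g\ge e$ we obtain
\begin{equation}\label{eq-maxlin}
\E\max_k\|H^{g,G}_{[k]_g}\eps\|^2\le C\log(n/g)\,\|H_0^{g,G}\eps\|_2^2+C\|w_0\|_\alpha^2\,n^{2/\alpha}g^{-1}\log^4n.
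\end{equation}

\emph{Sufficiency in (i).} Use the estimator of Theorem \ref{t-test} with $\varphi(p)=\sqrt p$, for which $\liminf I_n>0$. We need only substitutes for \eqref{eq-noise} and \eqref{eq-pilot}. For large $n$ and every $d\le\log\log\delta_n$, we have $g_b\ge\delta_n^{1/3}$ and $B\le\log n\le C\log^2\delta_n$. Take $\alpha=\log n$ in \eqref{eq-maxlin}, so that $\|w_0\|_\alpha\le C\log n$. For large $n$ this gives
\[
\E\max_k\T^{(d)}_k(\eps)^2\le Cs^2+\delta_n^{-1/4}.
\]

The pilot $V_d$ is the norm of a sum of independent centered vectors in $\HH^B$. By \eqref{eq-mom} with $\alpha=3$, their third absolute moments sum to at most $CB^{3/2}\delta_n^{-1/6}\log^2n\le\delta_n^{-1/7}$. Replace the vectors one at a time by Gaussian vectors with the same covariances, as in Lindeberg's method. The function $y\mapsto\exp(-\|y\|^2/t^2)$ has third derivative bounded by $Ct^{-3}$. So its expectation changes by at most $Ct^{-3}\delta_n^{-1/7}$ in total. If the Gaussian sum has covariance eigenvalues $\mu_i$, then $\sum\mu_i=s^2$, and the Gaussian expectation is $\prod_i(1+2\mu_i/t^2)^{-1/2}\le t/s$. Hence
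\[
\Pr(V_d\le t)\le et/s+Ct^{-3}\delta_n^{-1/7}.
\]
Thus \eqref{eq-bad} holds with $\gamma=1$ and an additional term $Ce^{3d}\delta_n^{-1/7}$. The sum of these additional terms over $d\le\log\log\delta_n$ tends to zero, and the rest of the proof of Theorem \ref{t-test} applies unchanged.

\emph{Necessity in (i).} The errors constructed for $q=1$ in Theorem \ref{t-volterra} are Gaussian, with a spectral density bounded away from zero. By the Wold decomposition they form a causal linear process with independent Gaussian innovations. They therefore belong to $\mathcal L_{\exp}$.

\emph{Sufficiency in (ii).} Choose $2/\alpha<\omega_1<\omega_2<1-\omega$, and put $g=\lceil n^{\omega_1}\rceil$ and $G=\lceil n^{\omega_2}\rceil$. Use the seminorms $\T_k(x)=\|H^{g,G}_{[k]_g}x\|$. By \eqref{eq-maxlin} and Lemma \ref{l-filter}, we have $\E\max_k\T_k(\eps)^2\le C\log n$ and $\T_{v_j}(u)\ge c\kappa\log n$. Apply Lemma \ref{l-seg} with $\xi=(\log n)^{3/4}$, and note that $G=o(\delta_n)$.

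\emph{Necessity in (ii).} Here $\delta_n^{1/2}n^{-1/\alpha}\to0$. Let $D_k$ and $\beta_k$ denote $D$ and $\beta$ at a sample size $n_k$. Choose increasing $n_k\ge k$ with $k\sqrt{D_k}\,(k/n_k)^{1/\alpha}\le2^{-k}$. Choose integers $M_k$ for which the intervals $[M_k-n_k,M_k+n_k]$ are disjoint and lie in $(0,\infty)$. With independent Poisson variables $P_{k,j}$ of mean $k/n_k$, set
\[
w_j=\sum_kk\sqrt{D_k}\,(P_{k,j}-k/n_k),\qquad
h_j=\mathbf 1\{j=0\}+\sum_k\frac{\beta_k(j-M_k)}{k\sqrt{D_k}}.
\]
A centered Poisson variable with parameter $\lambda\le1$ has $L^\alpha$ norm at most $C_\alpha\lambda^{1/\alpha}$. So $\|w_0\|_\alpha<\infty$. Also $\sum h_j^2\le1+2\sum k^{-2}$, and the process lies in $\mathcal L_\alpha$.

Let $n=n_k$ and $x\in[\delta_n,n-3\delta_n]$. Increasing $P_{k,x-M_k}$ by one adds exactly $\beta_k(i-x)$ to $\eps_i$ for $1\le i\le n$. If $x$ is uniform, the modified Poisson array has likelihood ratio $N/\E N$ with respect to the original one, where $N=\sum_xP_{k,x-M_k}$ is Poisson with mean at least $k/2$. The laws of the data under $u=0$ and under $u\sim\Pi$ are therefore within total variation distance $\frac12\E|N/\E N-1|\le k^{-1/2}$. This gives \eqref{eq-fail}.
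\end{proof}

\end{document}
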